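# THE SHARP GAIN FROM THE SCALE PARAMETER IN PAIRWISE REGRESSION LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scale parameter σ of the loss $\sigma^2(\sqrt{1+r^2/\sigma^2}-1)$ has been proposed as a means of accelerating kernel regularized online pairwise learning. We determine how much it can gain. For additive noise with any square integrable density, no choice of σ reduces the asymptotic variance below 108/125 times that of the pairwise absolute loss, and this constant is best possible. The same bound holds for every even convex loss whose derivative is concave on the positive half-line. The least squares case is the classical Hodges–Lehmann inequality. We also find the exact asymptotic risk of the last iterate of the online algorithm, uniformly in σ and without moment assumptions, and show that it obeys the same sharp bound.

*2020 Mathematics Subject Classification.* Primary: 62G20, 68Q32; Secondary: 62G35, 26D15.

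*Key words and phrases.* Online pairwise learning, scale parameter, pseudo-Huber loss, Hodges–Lehmann inequality, pairwise reproducing kernel Hilbert space.

## 1. Introduction

Most robust regression losses contain a scale parameter that locates the transition from quadratic to linear growth. In pointwise regression, a good scale can outperform the absolute loss by an arbitrarily large factor. We ask whether this remains true in pairwise regression.

### 1.1. The kernel regularized online pairwise learning algorithm

Let $X\subset\mathbb R^d$ be compact, let $z_t=(x_t,y_t)\in X\times\mathbb R$ be i.i.d., and let $\mathcal H_K$ be the pairwise reproducing kernel Hilbert space of a Mercer kernel $K$ on $X^2\times X^2$. Online learning in such spaces has been analysed in [16, 6]. Wang, Chen and Sheng [15] considered the pseudo-Huber loss
$$V_\sigma(r)=\sigma^2\big(\sqrt{1+r^2/\sigma^2}-1\big),\qquad 0<\sigma\le1,$$
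which they call the quadratic loss. For the reducing function $\delta(y,y')=y-y'$, their algorithm is $f_1=f_2=0$ and
$$f_{t+1}=f_t-\eta_t\Big(\frac1{t-1}\sum_{j<t}V_\sigma'\big(f_t(x_t,x_j)-y_t+y_j\big)K_{(x_t,x_j)}+\lambda f_t\Big).\tag{1.1}$$
For $\eta_t=1/(\lambda t)$ they bound $\mathbb E\|f_{T+1}-f_{\lambda,\sigma}\|_K^2$ by $O(\sigma\lambda^{-2}T^{-1/2})$, where $f_{\lambda,\sigma}$ minimizes the regularized risk. They conclude that a suitable σ gives a large improvement.

Such bounds do not measure the size of the improvement, since both $f_{T+1}$ and $f_{\lambda,\sigma}$ shrink to zero as $\sigma\to0$ with λ fixed. Different scales must be compared on a common target. As $V_\sigma/\sigma\to|\cdot|$, the natural reference is the absolute loss, which needs no tuning. Our question is therefore:

*By what factor can the best σ, chosen with full knowledge of the noise, outperform the pairwise absolute loss?*

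### 1.2. Efficiency bounds for pairwise losses

In a linear model, the pairwise absolute loss gives Wilcoxon rank regression [11]. Hodges and Lehmann [9] proved that the Wilcoxon efficiency relative to least squares is at least $108/125$. This compares the two ends $\sigma=0$ and $\sigma=\infty$, but says nothing about intermediate scales, which can be better than both.

Intermediate losses occur in the convoluted rank regression of Zhou, Wang and Zou [17]. The work closest to ours is that of Cai, Guo, Lian and Zhu [2]. Their Corollary 3.4 contains the efficiency ratio studied here and shows that it tends to one with the bandwidth. For a fixed bandwidth, they evaluate efficiencies numerically for particular distributions. Bounds between two fixed rank scores are given in [4, 8]. They do not answer our question, because the rank score equivalent to a pairwise loss depends on the noise density. For pointwise losses, see [3] on the optimal convex loss and [5] on optimal rates of robust online learning.

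We prove that the answer is exactly $125/108$. More generally, the Hodges–Lehmann constant is valid against every pairwise loss in a large class. To our knowledge, no bound uniform in the scale and the noise was previously available.

Section 2 introduces this class, and Section 3 puts (1.1) in a form that allows scales to be compared. The results are stated in Section 4 and proved in Section 5.

## 2. Pairwise losses and their variance factors

Let Ψ be the set of nonzero, odd, nondecreasing functions $\psi:\mathbb R\to\mathbb R$ that are concave on $(0,\infty)$. We regard ψ as the derivative, or score, of a loss. The class contains the following examples.

1. The functions $\psi_\sigma(r)=V_\sigma'(r)/\sigma=r/\sqrt{\sigma^2+r^2}$ and $\psi_0=\operatorname{sgn}$.
2. The Huber scores $\chi_c(r)=\max(-c,\min(r,c))$, $c>0$.
3. The scores of $\log\cosh r$ and of $|r|^q$, $1\le q\le2$.
4. The scores of the convoluted rank losses $|\cdot|*k$, where $k$ is a symmetric unimodal density.

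Let $\varepsilon,\varepsilon'$ be independent with density $p\in L^2(\mathbb R)$, and put $R=\int p^2$. The difference $\varepsilon-\varepsilon'$ has a continuous density $\tilde p$ with $\tilde p\le\tilde p(0)=R$. Define
$$h_\psi(x)=\mathbb E\psi(x-\varepsilon),\qquad A(\psi)=\int\tilde p\,d\psi,\qquad v(\psi,p)=\frac{\mathbb E h_\psi(\varepsilon)^2}{A(\psi)^2},$$
with $v=\infty$ if $\mathbb E\psi(\varepsilon-\varepsilon')^2=\infty$.

In a linear model, $v(\psi,p)$ is the scalar factor in the asymptotic covariance of the pairwise estimator (see [2, Theorem 3.1]). Theorem 4.2 shows that it plays the same role for (1.1). Least squares gives $v=\operatorname{Var}\varepsilon$, and the absolute loss gives
$$v(\operatorname{sgn},p)=\frac1{12R^2}.$$
We write $p_E(x)=\frac34(1-x^2)_+$ and $p_{E,\tau}(x)=p_E(x/\tau)/\tau$.

## 3. The normalized online algorithm

For the online results we make the following assumptions.

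- **(A1)** $y=g(x)+\varepsilon$, where ε is independent of $x$ and has a density $p$ in the Sobolev space $H^1(\mathbb R)$.
- **(A2)** The functions in $\mathcal H_K$ are antisymmetric. The target $f_\rho(x,x')=g(x)-g(x')$ is a nonzero element of $L^{1/2}\mathcal H_K$, where $L=\mathbb E[K_{(x,x')}\otimes K_{(x,x')}]$.

The noise need not be symmetric or have any moments. Since $\varepsilon-\varepsilon'$ is symmetric, $f_\rho$ is the target for every σ. Antisymmetric spaces are constructed in [15, Section 2.2].

For $0\le\sigma\le1$ put $\bar\psi=\psi_\sigma/A(\psi_\sigma)$, $f_1=f_2=0$, and
$$f_{t+1}=f_t-\frac1{\lambda t}\Big(\frac1{t-1}\sum_{j<t}\bar\psi\big(f_t(x_t,x_j)-y_t+y_j\big)K_{(x_t,x_j)}+\lambda f_t\Big).\tag{3.1}$$
For $\sigma>0$ this is exactly (1.1) with regularization parameter $\lambda'=\sigma A(\psi_\sigma)\lambda$ and step sizes $1/(\lambda't)$. We have only relabelled the regularization parameter, so that equal values of λ produce the same leading bias. Write
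$$\mathcal R_T(\sigma,\lambda)=\mathbb E\|f_{T+1}-f_\rho\|_K^2.$$

To describe this risk, put $\bar K_x=\mathbb E_{x'}K_{(x,x')}$, $\pi_{1,t}=0$, and
$$\pi_{i,t}(s)=\frac1{\lambda t}\prod_{l=i}^t\frac{\lambda l}{\lambda l+s}\quad(2\le i\le t),\qquad P_{j,t}=\pi_{j,t}(L)+\sum_{i=j+1}^t\frac{\pi_{i,t}(L)}{i-1}.$$
The quantities
$$b_\lambda=-\lambda(L+\lambda)^{-1}f_\rho,\qquad \mathcal V_{T,\lambda}=\sum_{j=1}^T\mathbb E\|P_{j,T}\bar K_x\|_K^2$$
depend on neither the loss nor the noise.

## 4. The performance

### 4.1. Efficiency analysis

Our main result is the following inequality.

**Theorem 4.1.** *For every probability density $p\in L^2(\mathbb R)$ and every $\psi\in\Psi$,*
$$v(\operatorname{sgn},p)\le\frac{125}{108}\,v(\psi,p).\tag{4.1}$$
*Equality holds for $\psi(r)=r$ and $p=p_E$. Moreover, for every fixed $\sigma>0$,*
$$\sup_p\frac{v(\operatorname{sgn},p)}{v(\psi_\sigma,p)}=\frac{125}{108}.$$

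It follows that the absolute loss is a minimax choice when each loss is judged against the best loss for the unknown noise.

**Corollary 1.** *Let $\operatorname{Reg}(\psi)$ be the supremum of $v(\psi,p)/v(\phi,p)$ over all densities $p\in L^2$ and all $\phi\in\Psi$ with $v(\phi,p)<\infty$. Then*
$$\min_{\psi\in\Psi}\operatorname{Reg}(\psi)=\operatorname{Reg}(\operatorname{sgn})=\frac{125}{108}.$$
*If ψ is continuous at zero, in particular if $\psi=\psi_\sigma$ with $\sigma>0$, then $\operatorname{Reg}(\psi)=\infty$.*

### 4.2. Learning rates

**Theorem 4.2.** *Assume (A1) and (A2), and fix $0<\beta_1\le\beta_2<1/3$. As $T\to\infty$,*
$$\mathcal R_T(\sigma,\lambda)=(1+o(1))\big(\|b_\lambda\|_K^2+v(\psi_\sigma,p)\,\mathcal V_{T,\lambda}\big),$$
*uniformly for $0\le\sigma\le1$ and $T^{-\beta_2}\le\lambda\le T^{-\beta_1}$.*

**Corollary 2.** *Under the same assumptions, uniformly in that range of λ,*
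$$\inf_{0\le\sigma\le1}\mathcal R_T(\sigma,\lambda)\ge\Big(\frac{108}{125}-o(1)\Big)\mathcal R_T(0,\lambda).$$
*No larger constant is valid for all problems satisfying (A1) and (A2).*

### 4.3. Further discussions

- In Corollary 2 the scale may depend on $T$, λ and $p$. Thus it covers the choice of σ as a power of λ suggested in [15]. In the stated setting, such choices save asymptotically at most 13.6% of the risk of the absolute loss.

- Pairing is essential. For symmetric noise, the pointwise absolute loss has variance factor $1/(4p(0)^2)$, whereas the pointwise loss $V_\sigma$ has factor $\mathbb E\psi_\sigma(\varepsilon)^2/(\mathbb E\psi_\sigma'(\varepsilon))^2$. Their ratio is unbounded over densities on $[-1,1]$.

- Convexity of the loss is not enough. For uniform noise on $[0,1]$ and $\psi(r)=\operatorname{sgn}(r)\mathbf 1\{|r|>1-\delta\}$ with $0<\delta<1/2$, we have $\mathbb Eh_\psi^2=2\delta^3/3$ and $A(\psi)=2\delta$. Hence $v(\psi,p)=\delta/6$, while $v(\operatorname{sgn},p)=1/12$.

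- Theorem 4.1 also bounds the ratio in [2, Corollary 3.4] by $125/108$, for every bandwidth and every symmetric unimodal kernel.

- If the noise depends on $x$, the target can vary with σ. We make no claim about that case.

## 5. Proofs

Let $G:[0,1]\to[-1,1]$ be the quantile function of $p_E$, so that $u=(2+3G(u)-G(u)^3)/4$. Put
$$w=\tfrac54(1-G^2),\qquad\Theta(u)=-\int_0^uG.$$
The function $w$ is concave and symmetric about $1/2$. Direct computation gives
$$\int_0^1w=1,\qquad\int_0^1G^2=\frac15,\qquad\iint_{u<u'}(G(u')-G(u))\,du\,du'=\frac9{35},$$
and
$$\Theta=\frac3{25}w^2=\frac34u(1-u)+\frac3{64}G^2(1-G^2)^2.\tag{5.1}$$

Let $F$ and $Q$ be the distribution and quantile functions of $p$, and define
$$B(\psi)=\mathbb E[h_\psi(\varepsilon)G(F(\varepsilon))]=\iint_{u<u'}\psi(Q(u')-Q(u))\,(G(u')-G(u))\,du\,du'.\tag{5.2}$$
We shall prove $A(\psi)\le\frac{25}3RB(\psi)$. This inequality is linear in ψ, so the essential case is the Huber score $\chi_1$. Abbreviate
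$$A=A(\chi_1)=\mathbb P(|\varepsilon-\varepsilon'|\le1),\qquad B=B(\chi_1),\qquad H(x)=F(x+1)-F(x-1).$$
Note that $\int_0^1H(Q(u))\,du=A$.

Call $p$ *regular* if it is continuous and positive on a compact interval and vanishes elsewhere. Call it *exceptional* if it is regular and $A>\frac{25}3RB$. We show that an exceptional density must be concentrated, and that it can be chosen with substantial mass near both ends of its support. These two properties will lead to a contradiction. All decimal bounds below are evaluations of the displayed explicit expressions.

### 5.1. Some lemmas

**Lemma 5.1** (Sz.-Nagy [14]). *Let $a,b>0$, $q=1+a/2$ and $\gamma(s)=\Gamma(1+s)/s^s$. Every compactly supported $m\in H^1(\mathbb R)$ satisfies*
$$\int|m|^{a+b}\le C_{a,b}\Big(\int|m|^a\Big)^{1+\frac b{2q}}\Big(\int m'^2\Big)^{\frac b{2q}},\qquad C_{a,b}=\Big[\frac{q\,\gamma(q/b+1/2)}{2\gamma(q/b)\gamma(1/2)}\Big]^{b/q}.$$

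We use $C_{1,1}=(27/(16\pi^2))^{1/3}<0.5551$, $C_{1,2}<0.3447$ and $C_{2,1}^4=36/125$.

For regular $p$, put $m(x)=F(x+1)-F(x)$ and $\mu=\int m^3$. Then $\int m=1$. If $D$ is the range of three independent copies of ε, Fubini's theorem gives
$$1-\mu=\mathbb E\min(D,1).\tag{5.3}$$

**Lemma 5.2.** *Every regular density satisfies*
$$\frac{25}3RB\ge\Big(\int_0^1w(u)\sqrt{H(Q(u))}\,du\Big)^2\tag{5.4}$$
*and*
$$\frac{25}3RB\ge\frac{25}{12}R(1-\mu)+\frac{25}{1024}\big(1-1.54(1-A)\big)_+^2.\tag{5.5}$$

*Proof.* Since $h_{\chi_1}'=H$, integration by parts gives $B=\int\Theta(F)H\,dx$. The first identity in (5.1) and the Cauchy–Schwarz inequality give (5.4).

The same integration by parts with $2u-1$ in place of $G$ gives
$$\int F(1-F)H\,dx=\iint_{u<u'}2(u'-u)\min(Q(u')-Q(u),1)\,du\,du'=\frac{1-\mu}3.$$
Here we used (5.3) and the joint density $6(u'-u)$ of the minimum and maximum of three uniform variables.

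Put $w_1=4|G|(1-G^2)$. Then $\int_0^1w_1=1$ and $w_1\le8/(3\sqrt3)<1.54$. By Cauchy–Schwarz and $\sqrt H\ge H$,
$$\Big(R\int w_1(F)^2H\,dx\Big)^{1/2}\ge\int_0^1w_1(u)H(Q(u))\,du\ge1-1.54(1-A).$$
The second identity in (5.1) now yields (5.5). ∎

**Lemma 5.3.** *An exceptional density satisfies $A>0.8$ and $B<0.1952$.*

*Proof.* (i) We first derive estimates for every regular density. Put $M=\int m^2$, $N=\int m'^2$, $z=N/M$ and $\bar z=\min(z,2.4)$. Lemma 5.1 gives $M\mu\le0.1914N$ and $\mu^4\le\frac{36}{125}M^5N$, that is,
$$\mu\le0.1914z,\qquad M\ge\Big(\frac{125\mu^4}{36z}\Big)^{1/6}.\tag{5.6}$$
Plancherel's theorem and the elementary inequality $x^{-2}\sin^2x+\frac13\sin^2x\le1$ give $R\ge M+N/12$. Moreover,
$$A=\int m(x)\big(p(x)+p(x+1)\big)dx,\qquad\int\big(p(x)+p(x+1)\big)^2dx=4R-N,$$
so $A^2\le M(4R-N)$.

With $y=R/M$, we obtain $A/R\le\sqrt{4y-\bar z}/y$. This expression decreases for $y\ge\bar z/2$, and $y\ge1+\bar z/12\ge\bar z/2$. Define
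$$\omega(z)=\frac{2\sqrt{1-z/6}}{1+z/12},\qquad k(z)=\Big(1+\frac z{12}\Big)\Big(\frac{125}{36z}\Big)^{1/6}.$$
Since $k$ is smallest at $2.4$, we conclude that
$$A/R\le\omega(\bar z),\qquad R\ge k(\bar z)\mu^{2/3}.\tag{5.7}$$
On $[0,2.4]$ we also have
$$\frac16\le-\frac{\omega'(z)}{\omega(z)}=\frac1{12-2z}+\frac1{12+z}\le\frac1{6-z}.\tag{5.8}$$

(ii) Let $\theta\in[0.98,1]$ and $z_0\in[0.98,2.4]$ satisfy
$$\tfrac{25}{12}R(1-\mu)<\theta A,\qquad\tfrac{25}{12}(1-0.1914z_0)\ge\theta\omega(z_0).\tag{5.9}$$
Put $\mu_*(z)=1-\frac{12}{25}\theta\omega(z)$. We claim that
$$A/R\le\omega(z_0),\qquad A>A_0:=\omega(z_0)k(z_0)\mu_*(z_0)^{2/3}.\tag{5.10}$$

By (5.8), $(1-0.1914z)/\omega(z)$ decreases on $[0,2.4]$. Hence $z\le z_0$ would contradict (5.9), by (5.6) and (5.7). Thus $\bar z\ge z_0$, which proves the first assertion. Also, (5.7) and (5.9) give $\mu>\mu_*(\bar z)$.

The function $P(t)=t^{2/3}(1-t)$ satisfies $P'/P\ge\frac{20}3(0.4-t)$ on $(0,0.4]$. Since $\omega(2.4)>1.29$, we have $\mu_*(2.4)<0.4$, and (5.8) gives $\mu_*'\ge0.1$. Consequently, on $[0.98,2.4]$,
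$$\frac d{dz}\log\big[k(z)P(\mu_*(z))\big]\ge(2.4-z)\Big(\frac1{15}-\frac5{6z(12+z)}\Big)\ge0.$$
If $\mu\le0.4$, it follows from (5.7) that
$$R(1-\mu)\ge k(z_0)P(\mu_*(z_0)).\tag{5.11}$$

If $\mu>0.4$, choose $c\in(0,1)$ with $\mathbb E(1-D/c)_+=0.4$. Applying (5.7) to $\varepsilon/c$ and using (5.3), we get
$$R(1-\mu)\ge R\,\mathbb E\min(D,c)=0.6\,cR\ge k(2.4)P(0.4).$$
Thus (5.11) holds in this case too. Together with (5.9), it proves (5.10).

(iii) We apply (5.10) three times. The following values verify the second condition in (5.9).

| θ | $z_0$ | $\frac{25}{12}(1-0.1914z_0)$ | $\theta\omega(z_0)$ | $A_0$ |
|---|---|---|---|---|
| 1 | 0.98 | > 1.6925 | < 1.6913 | > 0.741 |
| 0.989 | 1.16 | > 1.6207 | < 1.6200 | > 0.791 |
| 0.986 | 1.20 | > 1.6048 | < 1.6035 | > 0.802 |

For an exceptional density, (5.5) gives the first condition in (5.9) with $\theta=1$. The last term of (5.5), divided by $A$, is nondecreasing in $A$. It exceeds $0.011$ at $A=0.74$ and $0.014$ at $A=0.79$. Thus each row justifies the next.

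The last row gives $A>0.8$ and $B<\frac3{25}A/R\le\frac3{25}\omega(1.2)<0.1952$. ∎

**Lemma 5.4.** *If an exceptional density exists, then there is one for which $H>0.18$ at both endpoints of its support.*

*Proof.* Condition an exceptional density on each closed subinterval of its support, and consider the ratio $3A/(25RB)$. For intervals of length at most one, $H=1$ on the support, so the ratio is at most one by (5.4). The ratio is continuous on the compact family of subintervals of length at least one. It therefore attains a maximum greater than one. Replace $p$ by a maximizing conditional density.

Let $d$ be the value of $H$ at the right endpoint. Remove the top mass δ and renormalize, marking the new quantities by a subscript δ. Then
$$R_\delta\le(1-\delta)^{-2}R,\qquad A_\delta=(1-\delta)^{-2}\big(A-2d\delta+o(\delta)\big).$$
By (5.2),
$$E:=\frac9{35}-B=\iint_{u<u'}\big(1-Q(u')+Q(u)\big)_+(G(u')-G(u))\,du\,du'.$$
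The part with $u'>1-\delta$ is at most
$$\delta\int_{1-d}^1(1-G)+o(\delta)=\delta(d-\Theta(d))+o(\delta).$$

The function $uG'(u)^2=4(2-G)/(9(1-G)^2)$ is increasing. Therefore, for $u<u'<1-\delta$,
$$G\Big(\frac{u'}{1-\delta}\Big)-G\Big(\frac u{1-\delta}\Big)\ge(1-\delta)^{-1/2}(G(u')-G(u)).$$
Since $Q_\delta(u)=Q((1-\delta)u)$, a change of variables gives
$$E_\delta\ge(1-\delta)^{-5/2}\big(E-\delta(d-\Theta(d))+o(\delta)\big).$$
Comparing first-order terms in $A_\delta/(R_\delta B_\delta)\le A/(RB)$, we find
$$\frac{2B}A\,d+d-\Theta(d)\ge\frac52\Big(\frac9{35}-B\Big).$$

By Lemma 5.3, the right side exceeds $0.154$ and $2B/A<0.488$. The function $d-\Theta(d)$ is increasing. At the point where $G(d)=-0.458$, we have $d>0.18$ and $d-\Theta(d)<0.0635$. Thus $d\le0.18$ would make the left side smaller than $0.152$. Hence $d>0.18$. Reflection gives the same conclusion at the left endpoint. ∎

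For the next lemma put $\varphi(t)=1-\sqrt{1-t}$. On $[0,\infty)$ let $\hat w(a)=w(\min(a,1/2))$. Let $\hat\varphi$ equal φ on $[0,1/2]$ and continue affinely with slope $0.884$. Both $\hat w$ and $\hat\varphi'$ are nondecreasing. Also $\hat\varphi\ge\varphi$ on $[0,0.82]$, because the chord of φ over $[0.5,0.82]$ has slope $5\sqrt2/8<0.884$.

**Lemma 5.5.** *Let $\eta\ge0$ be nonincreasing on $(0,1)$, with $\int_0^1\eta=s\le0.1$. Then*
$$J(\eta):=\int_0^1\int_0^{\eta(a)}\big[\hat w(a)\hat\varphi'(b)+\hat w(b)\hat\varphi'(a)\big]\,db\,da\le0.99s.$$

*Proof.* We may assume $s>0$. The integrand is nondecreasing in $b$, so $J$ is convex. By the layer-cake formula, η is a probability mixture of the functions $(s/a)\mathbf 1_{(0,a)}$. Put
$$W(a)=\frac1a\int_0^a\hat w,\qquad q(a)=\frac{\hat\varphi(a)}a,\qquad U(a,b)=W(a)q(b)+W(b)q(a).$$
Then $J(b\mathbf 1_{(0,a)})=ab\,U(a,b)$, and $U$ is symmetric and nondecreasing in each variable. By Jensen's inequality, it suffices to show $U(a,b)\le0.99$ when $ab=0.1$ and $a\le b$.

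For $a\le1/2$ and $t=1+G(a)$, we have
$$a=\frac{t^2(3-t)}4,\qquad W(a)=\frac{t(20-15t+3t^2)}{4(3-t)},\qquad q(a)=\frac1{1+\sqrt{1-a}}.$$

(i) Suppose $a\le0.2$. Then $W(b)=\frac54(1-a)$ and $q(b)\le0.884-1.49a$. The Taylor coefficients of $q$ are decreasing, so $(1-a)q(a)\le\frac12-\frac38a$. The function $W$ is concave, and its tangent at the point corresponding to $t=0.44$ gives $W(a)\le0.344+2.08a$. Hence
$$U(a,b)\le0.9291+0.8575a-3.099a^2<0.989.$$

(ii) Suppose $0.2\le a\le\sqrt{0.1}$. The formulas above give the following upper bounds.

| argument | 0.23 | 0.27 | 0.317 | 0.371 | 0.435 | 0.5 |
|---|---|---|---|---|---|---|
| $t$ | 0.623 | 0.683 | 0.751 | 0.827 | 0.914 | 1 |
| $W$ | 0.7745 | 0.8221 | 0.8705 | 0.9179 | 0.9636 | 1 |
| $q$ | 0.5327 | 0.5393 | 0.5476 | 0.5577 | 0.5709 | 0.5858 |

The point $(a,b)$ is coordinatewise at most one of $(0.23,0.5)$, $(0.27,0.435)$ and $(0.317,0.371)$. At these points $U$ is less than $0.9865$, $0.9891$ and $0.9882$, respectively. ∎

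The last lemma concerns the algorithm, under the assumptions of Theorem 4.2. We write $\|\cdot\|=\|\cdot\|_K$. The symbol $\lesssim$ hides a constant times a fixed power of $\log T$, uniformly in σ, λ and $t\le T+1$.

The function $\sigma\mapsto A(\psi_\sigma)=\int\tilde p(\sigma r)\psi_1'(r)\,dr$ is continuous and positive on $[0,1]$. Thus $\bar\psi$ is bounded uniformly in σ. Since $p$ is bounded, $\bar h=h_{\bar\psi}$ is uniformly Lipschitz. Define
$$\zeta_j=\bar h(\varepsilon_j)\bar K_{x_j},\qquad\xi_t=\zeta_t+\frac1{t-1}\sum_{j<t}\zeta_j,$$
and the linear process
$$u_2=0,\qquad(\lambda t+L)u_{t+1}=\lambda(t-1)u_t+\xi_t.$$

**Lemma 5.6.** *We have $u_{t+1}=\sum_{j\le t}P_{j,t}\zeta_j$, and*
$$\|P_{j,t}\zeta_j\|+\|u_{t+1}-u_t\|\lesssim\frac1{\lambda t},\qquad\mathbb E\|u_t\|^2\lesssim\frac1{\lambda^2t},\qquad\mathbb E\|L^{1/2}u_t\|^4\lesssim\frac1{(\lambda t)^2}.$$

*Proof.* Iteration gives $u_{t+1}=\sum_{i=2}^t\pi_{i,t}(L)\xi_i$, and hence the representation. Since
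$$\pi_{i,t}(s)\le\frac1{\lambda t+s(t-i+1)},$$
summation gives $\|L^rP_{j,t}\|\lesssim(\lambda t)^{r-1}(t-j+1)^{-r}$ for $r=0,\frac12,1$.

The $\zeta_j$ are independent, centered and bounded. Independent centered vectors with norms at most $c_j$ have a sum whose fourth moment is at most $3(\sum c_j^2)^2$. This proves the moment bounds. The triangle inequality gives $\|(L+\lambda)u_t\|\lesssim1$. The increment bound then follows from
$$u_{t+1}-u_t=(\lambda t+L)^{-1}\big(\xi_t-(L+\lambda)u_t\big).\qquad∎$$

### 5.2. Proofs of main results

We begin with the inequality for the Huber score.

**Proposition 1.** *Every probability density $p\in L^2(\mathbb R)$ satisfies $A\le\frac{25}3RB$.*

*Proof.* Regular densities approximate $p$ in $L^1\cap L^2$, and $A,B,R$ are continuous under this approximation. It therefore suffices to exclude exceptional densities. Suppose one exists, and choose it as in Lemma 5.4. Put
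$$\eta_+(u)=1-F(Q(u)+1),\qquad\eta_-(u)=F(Q(u)-1).$$
Then $H\circ Q=1-\eta_+-\eta_-$. The function $\eta_+$ is nonincreasing and $\eta_-$ is nondecreasing. By Lemma 5.3, both have integral $s=(1-A)/2<0.1$. By Lemma 5.4, both are at most $0.82$, and their product vanishes outside $[0.18,0.82]$.

The set $\{(a,b):Q(1-b)-Q(a)>1\}$ has vertical sections $(0,\eta_+(a))$ and horizontal sections $(0,\eta_-(1-b))$. The symmetry of $w$ and Lemma 5.5 therefore give
$$\int_0^1w\,[\varphi(\eta_+)+\varphi(\eta_-)]\le J(\eta_+)\le0.99s.\tag{5.12}$$

The Taylor coefficients of φ are nonnegative, and $(a+b)^n-a^n-b^n\le nab(a+b)^{n-2}$ for $a,b\ge0$ and $n\ge2$. Hence
$$\varphi(a+b)-\varphi(a)-\varphi(b)\le ab\,\ell(a+b),\qquad\ell(t)=\frac{\varphi'(t)-1/2}t,$$
where ℓ is increasing. By monotonicity,
$$\eta_+(u)+\eta_-(u)\le\frac su+\frac s{1-u}\le\frac{0.1}{u(1-u)}.$$

If $\min(u,1-u)\in[0.18,0.22]$, then $w\le1.06$ and $\ell(\eta_++\eta_-)\le\ell(0.678)<0.563$. If $\min(u,1-u)\ge0.22$, then $w\le1.25$ and $\ell(\eta_++\eta_-)\le\ell(0.583)<0.471$. In both cases $w\,\ell(\eta_++\eta_-)<0.6$.

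Chebyshev's integral inequality gives $\int\eta_+\eta_-\le s^2$. Combining these estimates with (5.12), we obtain
$$1-\int_0^1w\sqrt{H\circ Q}=\int_0^1w\,\varphi(\eta_++\eta_-)\le0.99s+0.6s^2\le s+\frac{s^2}2\le1-\sqrt{1-2s}.$$
Thus $\int w\sqrt{H\circ Q}\ge\sqrt A$. By (5.4), the density is not exceptional, a contradiction. ∎

**Proof of Theorem 4.1.** Applying Proposition 1 to $\varepsilon/c$ proves
$$A(\psi)\le\tfrac{25}3RB(\psi)\tag{5.13}$$
for $\psi=\chi_c$. Letting $c\to\infty$ proves it for $\psi(r)=r$. For $\psi=\operatorname{sgn}$ it reads $2R\le\frac{15}7R$.

By concavity, every $\psi\in\Psi$ has a representation
$$\psi(r)=c_0\operatorname{sgn}r+c_\infty r+\int_{(0,\infty)}\chi_c(r)\,\nu(dc)$$
with $c_0,c_\infty\ge0$ and a positive measure ν satisfying $\int\min(1,c)\,d\nu<\infty$. In particular $0<A(\psi)<\infty$, since $0<A(\chi_c)\le\min(1,2Rc)$. The integrand in (5.2) is nonnegative, so Tonelli's theorem extends (5.13) to all of Ψ.

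If $v(\psi,p)<\infty$, Cauchy–Schwarz gives $B(\psi)^2\le\frac15\mathbb Eh_\psi(\varepsilon)^2$. Therefore
$$v(\psi,p)\ge\frac9{125R^2}=\frac{108}{125}\,v(\operatorname{sgn},p).$$

The density $p_E$ has variance $1/5$ and $R=3/5$, which gives the equality case. For fixed $\sigma>0$, the function $\sigma\psi_\sigma(\tau r)/\tau$ converges to $r$ in $C^1[-2,2]$ as $\tau\to0$. Hence
$$\frac{v(\operatorname{sgn},p_{E,\tau})}{v(\psi_\sigma,p_{E,\tau})}\longrightarrow\frac{125}{108}.\tag{5.14}$$
This proves the last assertion. ∎

**Proof of Corollary 1.** Theorem 4.1 gives $\operatorname{Reg}(\operatorname{sgn})=125/108$.

If $\psi(0+)>0$, then $\psi(\tau\,\cdot)\to\psi(0+)\operatorname{sgn}$ in total variation on $[-2,2]$. Thus $v(\psi,p_{E,\tau})/v(\operatorname{sgn},p_{E,\tau})\to1$. Comparison with least squares gives $\operatorname{Reg}(\psi)\ge125/108$.

If $\psi(0+)=0$, fix $n\ge1$ and put
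$$p_\delta=(1-\delta)p_E+\frac\delta\tau\mathbf 1_{[0,\tau]},\qquad\tau=\delta^2/n.$$
Then $v(\operatorname{sgn},p_\delta)\le1/(12n^2)$. In $A(\psi)$, the cross terms between the two components are $O(\delta)$, and the second component alone contributes at most $2n\psi(\tau)\to0$. The numerator of $v$ converges as well, so $v(\psi,p_\delta)\to v(\psi,p_E)>0$ as $\delta\to0$. Since $n$ is arbitrary, $\operatorname{Reg}(\psi)=\infty$. ∎

**Proof of Theorem 4.2.** We compare the iterates with a linear process, as is customary in stochastic approximation [12, 13]. Dependence between pairs is handled by Hoeffding's projection [10] and a leave-one-out argument of the kind used in [1]; see [7] for general background on projection methods.

Write $b=b_\lambda$, $e_t=f_t-f_\rho$ and $\tilde e_t=b+u_t$. By (A2), there are constants $c,C>0$ with
$$\|b\|\ge c\lambda,\qquad\|L^{1/2}b\|\le C\lambda.$$
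Lemma 5.6 and the independence of ε and $x$ give
$$\mathbb E\|\tilde e_{T+1}\|^2=\|b\|^2+v(\psi_\sigma,p)\mathcal V_{T,\lambda}.$$
It suffices to prove $\mathbb E\|e_{T+1}-\tilde e_{T+1}\|^2=o(\|b\|^2)$ uniformly.

Define
$$\Phi_t(e)=\frac1{t-1}\sum_{j<t}\bar\psi\big(e(x_t,x_j)-\varepsilon_t+\varepsilon_j\big)K_{(x_t,x_j)}.$$
Put $S_t=\lambda(t-1)(e_t-\tilde e_t)$ and $s_t=(\mathbb E\|S_t\|^2)^{1/2}$. The two recursions and $(L+\lambda)b=-\lambda f_\rho$ give
$$S_{t+1}=S_t-\Delta_t,\qquad\Delta_t=\Phi_t(e_t)+\xi_t-L\tilde e_{t+1}.$$
Since $\bar\psi$ is nondecreasing, $\langle S_t,\Phi_t(e_t)-\Phi_t(\tilde e_t)\rangle\ge0$. Therefore
$$s_{t+1}^2\le s_t^2+2s_t(\mathbb E\|r_t\|^2)^{1/2}+\mathbb E\|\Delta_t\|^2,\tag{5.15}$$
where $r_t=\mathbb E[\Phi_t(\tilde e_t)+\xi_t-L\tilde e_{t+1}\mid z_1,\dots,z_{t-1}]$.

Below, $\tilde e_t^{\,j}$ denotes $\tilde e_t$ with the summand containing $\zeta_j$ deleted. It is independent of $z_j$, and $\|\tilde e_t-\tilde e_t^{\,j}\|\lesssim1/(\lambda t)$.

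(i) *The estimate of $r_t$.* For an observation $z'$ with input $x'$ and noise $\varepsilon'$, put
$$\Xi(e,z')=\mathbb E_x\big[\big(\bar h(\varepsilon'+e(x,x'))-\bar h(\varepsilon')\big)K_{(x,x')}\big],\qquad\bar\Xi(e)=\mathbb E_{z'}\Xi(e,z').$$
These maps are uniformly Lipschitz in $e$ and vanish at zero. By antisymmetry and Lemma 5.6,
$$\Big\|r_t-\frac1{t-1}\sum_{j<t}\Xi(\tilde e_t,z_j)+L\tilde e_t\Big\|\lesssim\frac1{\lambda t}.$$

Let $Y_j=\Xi(\tilde e_t^{\,j},z_j)-\bar\Xi(\tilde e_t^{\,j})$, and let $Y_j^i$ be the same expression with the $i$th summand also deleted. Both have mean zero with respect to $z_j$, and $Y_j^i$ does not depend on $z_i$. Thus, for $i\ne j$,
$$|\mathbb E\langle Y_i,Y_j\rangle|=|\mathbb E\langle Y_i-Y_i^j,Y_j-Y_j^i\rangle|\lesssim(\lambda t)^{-2}.$$
Also $\mathbb E\|Y_j\|^2\lesssim\|b\|^2+1/(\lambda^2t)$. Hence replacing the average of the $\Xi(\tilde e_t,z_j)$ by $\bar\Xi(\tilde e_t)$ causes a root mean square error $\lesssim\|b\|/\sqrt t+1/(\lambda t)$.

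We have $\bar\Xi(e)=\mathbb E[\Upsilon(e(x,x'))K_{(x,x')}]$ with $\Upsilon=\bar\psi*\tilde p$. This function is odd and bounded, and $\Upsilon'(0)=1$. Its third derivative is uniformly bounded, because $\|\tilde p''\|_\infty\le\|p'\|_2^2$. Thus $|\Upsilon(r)-r|\le C\min(r^2,|r|^3)$, and
$$\|\bar\Xi(\tilde e_t)-L\tilde e_t\|\le C\big(\|b\|\,\|L^{1/2}b\|^2+\|L^{1/2}u_t\|^2\big).$$
Using Lemma 5.6 once more, we conclude that
$$(\mathbb E\|r_t\|^2)^{1/2}\lesssim\lambda^2\|b\|+\frac{\|b\|}{\sqrt t}+\frac1{\lambda t}.\tag{5.16}$$

(ii) *The estimate of $\Delta_t$.* The vector $\Phi_t(0)+\xi_t$ is the average over $j<t$ of the bounded vectors
$$\zeta_t+\zeta_j-\bar\psi(\varepsilon_t-\varepsilon_j)K_{(x_t,x_j)}.$$
Given $z_t$, these are independent and centered. The second moment of their average is therefore $O(1/t)$.

Since $\bar\psi$ is bounded and monotone and $\bar h$ is Lipschitz, integration over $\varepsilon_t$ gives
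$$\mathbb E\|\Phi_t(e_t)-\Phi_t(0)\|^2\le\frac C{t-1}\sum_{j<t}\mathbb E|e_t(x_t,x_j)|.$$
Replacing $e_t$ by $\tilde e_t^{\,j}$ changes each expectation by $\lesssim(1+s_t)/(\lambda t)$. By independence,
$$\mathbb E|\tilde e_t^{\,j}(x_t,x_j)|\le\mathbb E\|L^{1/2}\tilde e_t^{\,j}\|\lesssim\lambda+(\lambda t)^{-1/2}.$$
Finally, $\mathbb E\|L\tilde e_{t+1}\|^2\lesssim\lambda^2+1/(\lambda t)$. Altogether,
$$\mathbb E\|\Delta_t\|^2\lesssim\lambda+\frac1{\sqrt{\lambda t}}+\frac{1+s_t}{\lambda t}.\tag{5.17}$$

(iii) Let $s=\max_{2\le t\le T+1}s_t$. Sum (5.15), using (5.16), (5.17), $s_2=O(\lambda)$ and $T\lambda^3\ge1$. This gives
$$s^2\lesssim s\big(T\lambda^2\|b\|+\sqrt T\|b\|+\lambda^{-1}\big)+\lambda T.$$
Since $\|b\|\ge c\lambda$, it follows that
$$\frac{(\mathbb E\|e_{T+1}-\tilde e_{T+1}\|^2)^{1/2}}{\|b\|}\le\frac s{\lambda T\|b\|}\lesssim\lambda+\frac1{\sqrt{T\lambda^3}}.$$
The right side decays as a positive power of $1/T$, which absorbs the logarithmic factors. ∎

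**Proof of Corollary 2.** The inequality follows from Theorems 4.1 and 4.2.

For sharpness, give $X=[-1,1]$ the arcsine distribution. Let $\mathsf T_n$ be the Chebyshev polynomials. The antisymmetric functions $\phi_n(x,x')=\mathsf T_n(x)-\mathsf T_n(x')$, $n\ge1$, are bounded and orthonormal. Take
$$K=\sum_{n\ge1}n^{-2}\phi_n\otimes\phi_n,\qquad f_\rho=\phi_1.$$
The eigenvalues of $L$ are $n^{-2}$, and $\|b_\lambda\|\le\lambda$. The $n$th coordinate of $\bar K_x$ in the orthonormal eigenbasis has second moment $1/(2n^2)$.

For $0\le s\le\lambda$ and $j\ge2$, we have $\pi_{j,T}(s)\ge j/(\lambda T(T+1))$. Consequently,
$$\mathcal V_{T,\lambda}\ge\frac c{\lambda^2T}\sum_{n\ge\lambda^{-1/2}}n^{-2}\ge\frac{c'}{\lambda^{3/2}T}.$$
With $\lambda=T^{-3/10}$, this gives $\|b_\lambda\|^2=o(\mathcal V_{T,\lambda})$. Theorem 4.2 then yields
$$\frac{\mathcal R_T(1,\lambda)}{\mathcal R_T(0,\lambda)}\longrightarrow\frac{v(\psi_1,p)}{v(\operatorname{sgn},p)}.$$
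The densities $p_{E,\tau}$ satisfy (A1), and by (5.14) this limit tends to $108/125$ as $\tau\to0$. ∎
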